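# Singularities of the link and the moments needed for regularized nonlinear least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the sparse model $y=f(X\beta)+\epsilon$ with known $f$, the precision of regularized least squares rests on a stochastic Lipschitz bound for $u\mapsto\langle\epsilon,f(Xu)\rangle$. We determine which $f$ admit a bound of the same order as in linear regression when the errors may be dependent and only the moments of their linear combinations are controlled. Rescale the range of the linear predictor to $[-1,1]$, and let $\rho$ be the semi-major axis of the largest ellipse with foci $\pm1$ in which $f$ is analytic. (1) With $p$ parameters and $A\ln(2p)$ moments, the bound holds if $A>1/\ln\rho$ and fails if $A<1/\ln\rho$. The same threshold governs the $L_2$ error of the $L_0$ regularized estimator. (2) With tails $\exp(-t^{2/k})$, for an integer $k\ge2$, the bound holds on all bounded ranges if and only if $f^{(k-1)}$ is locally Lipschitz.

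## 1 Introduction

Consider the model
$$y=f(X\beta)+\epsilon ,$$
where $X$ is a fixed $n\times p$ matrix, $\beta$ is sparse, and the known function $f$ acts on each coordinate. When $f$ is linear, the usual analysis of regularized least squares (LS) involves the errors only through $\|X^\top\epsilon\|_\infty$. It does not need independent errors. It is enough that linear combinations of the errors have $A\ln p$ moments, and any $A>0$ will do.

For nonlinear $f$, Chi (2009a) showed that the role of $\|X^\top\epsilon\|_\infty$ is taken by the $L_1$ Lipschitz coefficient of $u\mapsto\langle\epsilon,f(Xu)\rangle$ at $\beta$. He bounded this coefficient for analytic $f$ and possibly dependent sub-Gaussian errors. His proof uses power series, so the bounds depend on the complex singularities of $f$. He also doubted that a finite Taylor expansion could serve in place of the series.

Later work suggests that the singularities are an artifact of that proof. For independent observations, Chi (2010) needs only a Lipschitz derivative. Van de Geer (2013) treats Lipschitz losses by the contraction inequality of Ledoux and Talagrand (1991) and by generic chaining. See also Yang et al. (2015) and Beyhum and Portier (2022), which assume sub-Gaussian or Gaussian errors. Dependent sub-Gaussian errors can be reduced to Gaussian ones by the comparison theorem of Talagrand (2005, Theorem 2.1.5). None of these results covers errors that are only as well behaved as the linear theory requires.

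We ask what $f$ must satisfy for such errors. It turns out that analyticity is necessary, and that the location of the singularities determines the exact critical value of $A$. For the logistic function on an $L_1$ ball of radius $r$, the critical number of moments is
$$\frac{2\ln(2p)}{\ln(1+\pi^2/r^2)},$$
where $\pi$ comes from the poles at $\pm\pi i$. We also treat tails of the form $\exp(-t^{2/k})$, for which exactly $k$ bounded derivatives are needed. To our knowledge, neither question has been considered before.

Several ingredients are borrowed. The union bound over products of columns comes from Chi (2009a), and the random sampling of columns is Maurey's method (Pisier 1981). The connection with Bernstein polynomials was suggested by the simulation of an $f(t)$-coin from a $t$-coin. In that problem, exponentially fast simulation characterizes analytic functions (Nacu and Peres 2005), and polynomial rates correspond to finite smoothness (Holtz et al. 2011).

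Section 2 sets up notation. Section 3 deals with logarithmically many moments, with the logistic function as an example. Section 4 deals with stretched exponential tails. All proofs but one are in Section 5.

## 2 Preliminaries

### 2.1 Notation

The columns of $X$ are $V_1,\dots,V_p$, with $p\ge2$. We always assume $|X_{ij}|\le1$, which can be arranged by rescaling the columns. We call $X$ a *sign matrix* if all its entries are $\pm1$. Products, powers and functions of vectors are taken coordinatewise. The support of $u$ is $\mathrm{spt}(u)$. For a random variable $\zeta$, write $\|\zeta\|_{L^\tau}=(\mathsf E|\zeta|^\tau)^{1/\tau}$.

### 2.2 The estimator and its Lipschitz coefficient

Let $f$ be Lipschitz on $[-r,r]$ and let $\|\beta\|_1\le r$. Our main object is
$$Z(f,r)=\sup_{\|u\|_1\le r,\ u\ne\beta}\frac{|\langle\epsilon,f(Xu)-f(X\beta)\rangle|}{\sqrt n\,\|u-\beta\|_1}.$$
On this ball, Condition H1 of Chi (2009a) says that $\Pr\{Z(f,r)\le c_1\}\ge1-2q$. Replacing $f$ by $f(r\,\cdot)$ and $\beta$ by $\beta/r$ reduces any statement to the case $r=1$.

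For a sign matrix, let $\mu(X)=\max_{i\ne j}|V_i^\top V_j|/n$. Fix $\nu\in(0,1)$ and put
$$D=\Big\{u:\ \|u\|_1\le r,\ \ |\mathrm{spt}(u)|\le\tfrac12(1-\nu)\big(1+1/\mu(X)\big)\Big\}.$$
The $L_0$ regularized LS estimator $\widehat\beta$ is any minimizer over $D$ of
$$Q(u)=\|y-f(Xu)\|_2^2+c_r|\mathrm{spt}(u)|.$$
Let $\mathsf d$ be the infimum of $|f(s)-f(t)|/|s-t|$ over distinct $s,t\in[-r,r]$.

**Proposition 2.1** (Chi 2009a, Propositions 2.1 and 4.1). *Let $X$ be a sign matrix, $\mathsf d>0$ and $\beta\in D$. Suppose $\Pr\{Z(f,r)\le c_1\}\ge1-2q$ for some $c_1>0$. Put $c_2=\nu\mathsf d^2$ and $c_r=3c_1^2/c_2$. Then, with probability at least $1-2q$,*
$$\|\widehat\beta-\beta\|_2\le\frac{3c_1}{c_2}\sqrt{\frac{|\mathrm{spt}(\beta)|}{n}} .$$

Chi (2009b) derives bounds for $L_1$ regularization from the same condition, so our upper bounds on $Z$ apply there as well.

### 2.3 Moments of the errors

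For $\tau\ge2$, let
$$\sigma_\tau(\epsilon)=\sup_{\|a\|_2=1}\|\langle\epsilon,a\rangle\|_{L^\tau}.$$
No independence is assumed. For $a_1,\dots,a_N\in\mathbb C^n$,
$$\Big\|\max_j|\langle\epsilon,a_j\rangle|\Big\|_{L^\tau}\le N^{1/\tau}\sigma_\tau(\epsilon)\max_j\|a_j\|_2. \tag{2.1}$$
For $N=1$, this follows from the triangle inequality in $L^{\tau/2}$, applied to the squares of the real and imaginary parts. For general $N$, bound the maximum of the $\tau$th powers by their sum.

In particular, if $f(t)=t$ and $\tau=A\ln(2p)$, then $\|Z\|_{L^\tau}\le e^{1/A}\sigma_\tau(\epsilon)$. This is the benchmark for nonlinear $f$.

### 2.4 Ellipses of analyticity

For $\rho>1$, let
$$\mathcal E_\rho=\{z\in\mathbb C:\ |z-1|+|z+1|\le2\rho\}.$$
Its semi-axes are $\rho$ and $\sqrt{\rho^2-1}$. Let $\rho(f,r)$ be the supremum of those $\rho$ for which $t\mapsto f(rt)$ extends analytically from $[-1,1]$ to a neighborhood of $\mathcal E_\rho$. If there is no such $\rho$, set $\rho(f,r)=1$. Define
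$$A_*=\frac1{\ln\rho(f,r)}\in[0,\infty].$$

## 3 Errors with logarithmically many moments

### 3.1 Setup and main results

In this section $f$ is Lipschitz on $[-r,r]$, $A>0$ is fixed, and
$$\tau=A\ln(2p)\ge2,\qquad \lambda=(2p)^{1/\tau}=e^{1/A}.$$
Thus $A>A_*$ means $\lambda<\rho(f,r)$.

**Theorem 3.1.** *Suppose $A>A_*$, and let $\lambda<\rho<\rho(f,r)$. For all $n$, $p$, $X$, $\beta$ and $\epsilon$,*
$$\|Z(f,r)\|_{L^\tau}\le\frac{\lambda\rho}{\rho-\lambda}\,\max_{z\in r\mathcal E_\rho}|f'(z)|\ \sigma_\tau(\epsilon).$$

We give the proof here because it shows where the ellipse comes from.

*Proof.* Take $r=1$. For $z\in\partial\mathcal E_\rho$, define the affine function
$$\ell_z(t)=\frac1\rho\left[\frac{1+t}2\cdot\frac{|1+z|}{1+z}+\frac{1-t}2\cdot\frac{|1-z|}{1-z}\right].$$
Then $\ell_z(z)=1$, while $|\ell_z|\le1/\rho$ on $[-1,1]$. Its slope $s_z$ satisfies $|s_z|\le1/\rho$. Since $1-\ell_z(t)=s_z(z-t)$, Cauchy's formula gives
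$$f'(t)=\frac1{2\pi i}\oint_{\partial\mathcal E_\rho}f'(z)\,s_z\sum_{m\ge0}\ell_z(t)^m\,dz,\qquad t\in[-1,1].$$

If $\|v\|_1\le1$, then $Xv$ is a convex combination of the $2p$ signed columns $\pm V_j$. As $\ell_z$ is affine, $V_j\,\ell_z(Xv)^m$ is a convex combination of vectors of the form
$$V_j\,\ell_z(W_1)\cdots\ell_z(W_m),\qquad W_1,\dots,W_m\in\{\pm V_1,\dots,\pm V_p\}.$$
Over all $j$ there are at most $(2p)^{m+1}$ such vectors, each of norm at most $\sqrt n\rho^{-m}$. Let $R_m(z)$ be the maximum of $|\langle\epsilon,\cdot\rangle|$ over them. By (2.1),
$$\|R_m(z)\|_{L^\tau}\le\lambda^{m+1}\rho^{-m}\sqrt n\,\sigma_\tau(\epsilon).$$
Integrating along the segment from $\beta$ to $u$ gives
$$\sqrt n\,Z\le\sup_{\|v\|_1\le1}\max_j|\langle\epsilon,V_jf'(Xv)\rangle|\le\frac{\max_{\mathcal E_\rho}|f'|}{2\pi\rho}\oint\sum_{m\ge0}R_m(z)\,|dz|.$$
The perimeter of $\mathcal E_\rho$ is at most $2\pi\rho$, so Minkowski's inequality finishes the proof. ∎

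The threshold cannot be lowered. In the negative results below, $p=p_n$ is any sequence with
$$p\to\infty,\qquad \ln p=o(n). \tag{3.1}$$

**Theorem 3.2.** *Suppose $A<A_*$ and (3.1) holds. Given $K>0$, for all large $n$ there are a sign matrix $X$ and a mean zero vector $\epsilon$ with $\sigma_\tau(\epsilon)\le1$ such that, at $\beta=0$,*
$$\Pr\{Z(f,r)\ge K\}=1.$$

A bound on $Z$ is only a sufficient condition for the precision of $\widehat\beta$. The next result shows that the estimator itself has the same threshold.

**Theorem 3.3.** *Suppose $\mathsf d>0$.*

*(1) Let $A>A_*$. There are $C_1,C_2$, depending only on $f,r,A,\nu$, with the following property. If $X$ is a sign matrix, $\beta\in D$, $\sigma>0$, $\sigma_\tau(\epsilon)\le\sigma$ and $c_r=C_1\sigma^2$, then*
$$\Pr\Big\{\|\widehat\beta-\beta\|_2\le C_2\,\frac{\sigma}{\sqrt n}\sqrt{|\mathrm{spt}(\beta)|}\Big\}\ge1-2^{-\tau}.$$

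*(2) Let $A<A_*$, let $f$ be analytic near $0$, and assume (3.1). For each $\theta\in(0,1)$ there is $\kappa\in(0,\theta)$ such that the following holds for all large $n$, with $\sigma=\kappa\sqrt n$ and a suitable sign matrix $X$. For every $c_r>0$, there are $\beta\in D$ with $|\mathrm{spt}(\beta)|\le1$ and a mean zero $\epsilon$ with $\sigma_\tau(\epsilon)\le\sigma$ such that*
$$\Pr\Big\{\|\widehat\beta-\beta\|_2\ge\Big(\frac\sigma{\sqrt n}\Big)^{\theta}\Big\}\ge1-2^{-\tau}.$$

### 3.2 Comments

First, Theorems 3.1 and 3.2 characterize analyticity. Some multiple of $\ln p$ moments gives a bound of the linear order if and only if $f$ is real analytic on $[-r,r]$. Every multiple does so if and only if $f$ is the restriction of an entire function. We do not decide the case $A=A_*$.

Second, below the threshold the error of $\widehat\beta$ admits no uniform bound by a power of $\sigma/\sqrt n$, for any tuning based on $X$ and $\sigma$. The errors that show this have coordinates bounded uniformly in $n$. However, they are strongly dependent, and $\sigma$ is a small multiple of $\sqrt n$. We make no claim about failure of the estimator when $\sigma$ stays bounded. Theorem 3.2 is invariant under scaling of $\epsilon$ and has no such restriction.

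Third, the failure is specific to LS. Suppose $f$ is increasing and $F'=f$. If the squared loss is replaced by $\sum_iF((Xu)_i)-y^\top Xu$, the random term becomes linear in $u$. The argument of Chi (2009a, Section 3), together with (2.1), then gives the rate in Theorem 3.3(1) for every $A>0$.

### 3.3 The logistic function

The mean function of logistic regression with randomly flipped responses is
$$f(t)=\frac{p_{01}+p_{11}e^t}{1+e^t},\qquad p_{01}\ne p_{11}.$$
Its singularities are poles at the odd multiples of $\pi i$. The ellipses $r\mathcal E_\rho$ first meet them at $\pm\pi i$, so
$$\rho(f,r)=\sqrt{1+\pi^2/r^2},\qquad A_*=\frac2{\ln(1+\pi^2/r^2)}.$$
For large $r$, LS with this link and general dependent errors therefore needs about $(2r^2/\pi^2)\ln p$ moments. The probit function has a very similar graph, but it is entire, so its threshold is $A_*=0$ for every $r$.

## 4 Errors with stretched exponential tails

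### 4.1 Setup and main results

Fix an integer $k\ge2$ and assume that, for some $\sigma>0$,
$$\sigma_\tau(\epsilon)\le\sigma\tau^{k/2}\qquad\text{for all }\tau\ge2. \tag{4.1}$$
Up to constants, this says that normalized linear combinations of the errors have tails $\exp\{-(t/\sigma)^{2/k}\}$. The case $k=2$ is the sub-exponential one. For $f(t)=t$, (2.1) gives $\mathsf EZ\le C_k\sigma(\ln 2p)^{k/2}$. Lemma 5.2 below, with $m=M=1$, shows that this order is attained.

**Theorem 4.1.** *For a locally Lipschitz $f:\mathbb R\to\mathbb R$, the following are equivalent.*

*(a) $f\in C^{k-1}$ and $f^{(k-1)}$ is locally Lipschitz.*

*(b) For each $r>0$ there is $C$ such that $\mathsf EZ(f,r)\le C\sigma(\ln2p)^{k/2}$ for all $n,p,X,\beta$ and all $\epsilon$ satisfying (4.1).*

*(c) For each $r>0$ there is $C$ such that $\Pr\{Z(f,r)\le C\sigma(\ln2p)^{k/2}\}>0$ whenever $p=n$, $X$ is a sign matrix, $\beta=0$, and $\epsilon$ has mean zero and satisfies (4.1).*

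The main step is a contraction inequality of order $k$.

**Theorem 4.2.** *Let $\varphi=(\varphi_1,\dots,\varphi_n)$, where $\varphi_i\in C^{k-1}(\mathbb R)$, $\varphi_i^{(j)}(0)=0$ for $0\le j<k$, and $\varphi_i^{(k-1)}$ is 1-Lipschitz. Under (4.1),*
$$\mathsf E\sup_{\|u\|_1\le r}|\langle\epsilon,\varphi(Xu)\rangle|\le C_k\,\sigma r^k\sqrt n\,(\ln2p)^{k/2},$$
*where $C_k$ depends only on $k$.*

### 4.2 Comments

For $k=1$, the inequality in Theorem 4.2 is the known consequence of Talagrand's comparison theorem and Gaussian contraction. Each further factor $\sqrt\tau$ in the growth of the moments costs one more derivative.

By Proposition 2.1 and Markov's inequality, (a) and $\mathsf d>0$ give
$$\|\widehat\beta-\beta\|_2=O_P\Big(\sigma(\ln p)^{k/2}\sqrt{|\mathrm{spt}(\beta)|/n}\Big),$$
with $c_r$ chosen for the desired confidence level. For dependent sub-exponential errors, a Lipschitz derivative therefore suffices.

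## 5 Technical details

### 5.1 Bernstein polynomials

For $g$ defined on $[-1,1]$, let
$$B_Mg(t)=\sum_{j=0}^M\binom Mj\Big(\frac{1+t}2\Big)^j\Big(\frac{1-t}2\Big)^{M-j}g\Big(\frac{2j}M-1\Big).$$
For $t\in[-1,1]$, this is the expectation of $g$ at the average of $M$ independent signs with mean $t$. Hence
$$\|g-B_Mg\|_\infty\le\mathrm{Lip}(g)/\sqrt M. \tag{5.1}$$
Also, $B_M$ does not raise the degree of a polynomial. For $1\le m\le M$ and $|b|<1$, put
$$\Gamma=\Gamma(m,M,b)=\frac{(1-b^2)^{m/2}}{m!}(B_Mf)^{(m)}(b),\qquad G=(\lambda^2-1)^{m/2}|\Gamma|.$$

Kantorovich proved that $B_Mf$ converges inside the ellipse of analyticity of $f$; see Lorentz (1953, Chapter 4). We need a converse that tolerates polynomial growth.

**Lemma 5.1.** *Let $f$ be Lipschitz on $[-1,1]$, with $\rho(f,1)<\lambda$. For every $K\ge0$, $\ \sup_{m,M,b}G/M^K=\infty$.*

*Proof.* Suppose that $G\le CM^K$ for all $m,M,b$. Fix $\rho\in(\rho(f,1),\lambda)$. For $z=x+iy\in\mathcal E_\rho$, take $b=x/\rho^2\in(-1,1)$. Since $y^2\le(\rho^2-1)(1-x^2/\rho^2)$,
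$$|z-b|^2=\frac{(\rho^2-1)^2x^2}{\rho^4}+y^2\le(\rho^2-1)(1-b^2).$$
Expanding $B_Mf$ at $b$ gives
$$|B_Mf(z)|\le\|f\|_\infty+CM^K\sum_{m\ge1}\Big(\frac{\rho^2-1}{\lambda^2-1}\Big)^{m/2}\le C'M^K.$$

Let $a_j(g)=\frac2\pi\int_0^\pi g(\cos t)\cos(jt)\,dt$ be the Chebyshev coefficients of $g$. Put $w=\operatorname{arcosh}\rho$ and $w_0=\operatorname{arcosh}\rho(f,1)<w$. We use two classical theorems of Bernstein (Trefethen 2013, Chapter 8). If $g$ is analytic on $\mathcal E_\rho$, then $|a_j(g)|\le2e^{-wj}\max_{\mathcal E_\rho}|g|$. Moreover,
$$\limsup_j|a_j(f)|^{1/j}=e^{-w_0}. \tag{5.2}$$

If $P$ is a polynomial of degree less than $j$, then $a_j(P-B_MP)=0$. Applying (5.1) to $f-P$, we get
$$|a_j(f)|\le2C'M^Ke^{-wj}+2M^{-1/2}\,\mathrm{Lip}(f-P).$$
If $w_0=0$, take $P=0$. Otherwise, let $P$ be the Chebyshev series of $f$ truncated before degree $j$. The Chebyshev polynomial of degree $i$ is $i^2$-Lipschitz on $[-1,1]$, so in both cases $\mathrm{Lip}(f-P)\le e^{-w_0j+o(j)}$.

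Now take $M=\lceil e^{\eta j}\rceil$, where $\eta>0$ and $K\eta<w-w_0$. Then
$$\limsup_j|a_j(f)|^{1/j}\le\max\{e^{-w+K\eta},e^{-w_0-\eta/2}\}<e^{-w_0},$$
which contradicts (5.2). ∎

### 5.2 Construction of the errors

The errors will be a polynomial in a few randomly chosen columns of $X$. They are correlated with $f$ at the average of these columns, but any fixed linear functional is unlikely to detect them.

For $S\subset\{1,\dots,p\}$ with $|S|=M$, let $u_S$ have coordinates $1/M$ on $S$ and $0$ elsewhere.

**Lemma 5.2.** *Let $f$ be Lipschitz on $[-1,1]$. Fix $m,M,b$ with $\Gamma\ne0$. Also fix $\gamma\in(0,1/4]$, $A>0$ and an integer $k\ge m$, and assume (3.1). For all large $n$ there are a sign matrix $X$, a random $M$-set $S$ and a mean zero random vector $\xi$ such that:*

1. *$\gamma/2\le\mu(X)\le5\gamma/2$.*
2. *Always, $\langle\xi,f(Xu_S)-f(0)\rangle\ge\frac34|\Gamma|\sqrt{\gamma n}$.*
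3. *For $\tau=A\ln(2p)$ and $\lambda=e^{1/A}$, $\ \sigma_\tau(\xi)\le3(\lambda^2-1)^{-m/2}$.*
4. *If $(\ln p)^{2k+1}=o(n)$, then $\sigma_\tau(\xi)\le C_k(\tau/\ln p)^{k/2}$ for all $\tau\ge2$, where $C_k$ depends only on $k$.*

*Proof.* **The design.** Let $n_1=\lceil\gamma n\rceil$. Fill the first $n_1$ rows with independent signs of mean $b$, the next $n_1$ rows with ones, and the remaining rows with independent symmetric signs. Put $\chi(x)=(x-b)/\sqrt{1-b^2}$. For each $M$-set $S$, define $g_S\in\mathbb R^n$ by
$$g_S(i)=\frac1{\sqrt{n_1}}\sum_{U\subset S,\ |U|=m}\ \prod_{j\in U}\chi(X_{ij})\quad(i\le n_1),\qquad g_S(i)=0\quad(i>n_1).$$

The products over different sets $U$ are orthonormal, so $\mathsf E\langle g_S,g_{S'}\rangle=\binom{|S\cap S'|}m$. The likelihood ratio of a sign with mean $t$ to one with mean $b$ is $1+(t-b)\chi(x)/\sqrt{1-b^2}$. Multiplying $M$ such ratios and comparing coefficients of $(t-b)^m$ in $B_Mf(t)$ gives
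$$\mathsf E\langle g_S,f(Xu_S)-f(0)\rangle=\sqrt{n_1}\,\Gamma.$$
Finally, $\mathsf EV_i^\top V_j=n_1(1+b^2)$ for $i\ne j$.

Apply Hoeffding's inequality and a union bound over at most $3p^{2M}$ events. This yields a realization of $X$ such that, for all $S$ and $S'$,
$$\Big|\langle g_S,g_{S'}\rangle-\binom{|S\cap S'|}m\Big|\le\eta,\qquad\Big|\frac{\langle g_S,f(Xu_S)-f(0)\rangle}{\sqrt{n_1}}-\Gamma\Big|\le\eta, \tag{5.3}$$
and $|\mu(X)-\gamma(1+b^2)|\le\eta$. Here $\eta=C\sqrt{(\ln p)/n}\to0$, with $C$ depending only on the fixed parameters. Fix this $X$. Claim 1 follows.

**The errors.** Let $S$ be uniform among $M$-sets, and put $\xi=\mathrm{sgn}(\Gamma)(g_S-\mathsf Eg_S)$. Two independent copies of $S$ intersect with probability at most $M^2/p$. Hence
$$\|\mathsf Eg_S\|_2^2\le\eta+\binom Mm\frac{M^2}p\to0.$$
Since $\|f(Xu_S)-f(0)\|_2\le\mathrm{Lip}(f)\sqrt n$, claim 2 follows from (5.3).

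**The moments.** Fix a unit vector $a$ and a number $\delta\ge2\eta$. Put $t_j=\big[\binom jm+\delta\big]^{1/2}$ for $0\le j\le M$. By (5.3), $|\langle a,g_S\rangle|\le t_M$ always.

For $j<M$, consider the family of sets $S$ with $\langle a,g_S\rangle>t_j$. Choose a maximal subfamily $S_1,\dots,S_N$ whose pairwise intersections have at most $j$ elements. By (5.3),
$$N^2t_j^2\le\Big\|\sum_ig_{S_i}\Big\|_2^2\le N\binom Mm+N^2\binom jm+N^2\eta.$$
Thus $N\le2\binom Mm/\delta$. By maximality, every set in the family shares at least $j+1$ elements with some $S_i$. So the family has probability at most $N\binom M{j+1}(M/p)^{j+1}$.

The same applies to $-a$. Therefore, with $C'$ depending only on $M$,
$$\mathsf E|\langle a,g_S\rangle|^\tau\le t_0^\tau+\frac{C'}\delta\sum_{j=1}^Mt_j^\tau p^{-j}. \tag{5.4}$$
Also, $\sigma_\tau(\xi)\le2\sigma_\tau(g_S)$.

For claim 3, take $\delta=(\lambda^2-1)^{-m}$. Since $\tau\to\infty$ and $p^{1/\tau}\to\lambda$, (5.4) gives
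$$\limsup_n\sigma_\tau(g_S)\le\max_jt_j\lambda^{-j}.$$
By the binomial theorem, $\binom jm(\lambda^2-1)^m\le\lambda^{2j}$. So the maximum is at most $\sqrt{2\delta}$, and claim 3 follows from $2\sqrt2<3$.

For claim 4, take $\delta=(\ln p)^{-k}$. For large $n$ we have $\delta\ge2\eta$, $C'/\delta\le\sqrt p$ and $p\ge16$. Then, for every $\tau\ge2$, the right side of (5.4) is at most
$$\sum_{j=0}^Mt_j^\tau p^{-j/2}\le2\max_j\big(t_jp^{-j/(4\tau)}\big)^\tau.$$
It remains to use $t_j\le\sqrt\delta+j^{k/2}$ and $j^{k/2}p^{-j/(4\tau)}\le(2k\tau/\ln p)^{k/2}$. ∎

### 5.3 Proofs for logarithmically many moments

Take $r=1$. With $\xi$ as in Lemma 5.2, let $\epsilon=\frac\sigma3(\lambda^2-1)^{m/2}\xi$. Then
$$\sigma_\tau(\epsilon)\le\sigma,\qquad\langle\epsilon,f(Xu_S)-f(0)\rangle\ge\tfrac14\sigma G\sqrt{\gamma n}. \tag{5.5}$$

*Proof of Theorem 3.2.* By Lemma 5.1, choose $m,M,b$ with $G\ge8K$. Apply (5.5) with $\sigma=1$ and $\gamma=1/4$, and note that $\|u_S\|_1=1$. ∎

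*Proof of Theorem 3.3.* (1) Let $c_1$ be twice the bound in Theorem 3.1, with $\sigma$ in place of $\sigma_\tau(\epsilon)$. By Markov's inequality, $\Pr\{Z>c_1\}\le2^{-\tau}$. Now apply Proposition 2.1.

(2) Let $L=\mathrm{Lip}(f)$. Since $f$ is analytic near $0$, there is $r_0\in(0,1]$ with $\rho(f,r_0)>\lambda$. By Theorem 3.1 there is $C_0$ such that, for $\beta=0$ and $\sigma_\tau(\epsilon)\le\sigma$,
$$\Pr\{Z(f,r_0)\le C_0\sigma\}\ge1-2^{-\tau}. \tag{5.6}$$
Given $m,M,b$ with $G>0$, put
$$\gamma=\frac{1-\nu}{5M},\qquad\kappa=\frac{8L^2}{M\sqrt\gamma\,G}.$$
Then $\kappa\le C/G$, where $C$ depends only on $L$ and $\nu$. By Lemma 5.1 with $K=1/\theta$, we can make $M^{1/\theta}\kappa$ as small as we wish. Choose $m,M,b$ so that
$$\kappa<\theta,\qquad2C_0\kappa<L^2/M,\qquad\kappa^\theta\le r_0/(4M). \tag{5.7}$$
For general $r$, the rescaling multiplies the estimation error by $r$, and we put $rr_0$ in place of $r_0$ in the last requirement.

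Take $X$ from Lemma 5.2 and $\sigma=\kappa\sqrt n$. By claim 1, the bound on $|\mathrm{spt}(u)|$ in $D$ lies between $M$ and $10M$. Hence $u_S\in D$. Also,
$$\|Xu_S\|_2^2\le\frac{n(1+M\mu(X))}M\le\frac{2n}M.$$

Suppose first that $c_r>L^2n/M^2$. Take $\beta=(1/M,0,\dots,0)^\top$ and $\epsilon=0$. For every $u\ne0$ we have $Q(0)\le L^2n/M^2<Q(u)$. So $\widehat\beta=0$, and the error is $1/M\ge\kappa^\theta$.

Suppose next that $c_r\le L^2n/M^2$. Take $\beta=0$ and $\epsilon$ as in (5.5). The inner product in (5.5) is at least $2L^2n/M$, so
$$Q(u_S)-Q(0)\le\frac{2L^2n}M-\frac{4L^2n}M+\frac{L^2n}M=-\frac{L^2n}M.$$
Since $Q(\widehat\beta)\le Q(u_S)$, it follows that
$$2\langle\epsilon,f(X\widehat\beta)-f(0)\rangle\ge L^2n/M.$$
On the event in (5.6), $\|\widehat\beta\|_1\le r_0$ would bound the left side by $2C_0\kappa n$, contrary to (5.7). On that event, therefore, $\|\widehat\beta\|_1>r_0$, and
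$$\|\widehat\beta\|_2\ge r_0/\sqrt{10M}\ge\kappa^\theta.$$
This proves (2). ∎

### 5.4 Nets for the convex hull of the columns

Let $T=\{Xu:\|u\|_1\le1\}$, and write $|x|_s=n^{-1/s}\|x\|_s$. Let $d_s$ denote distance in this norm. In this subsection and in the proof of Theorem 4.2, $C$ depends only on $k$.

**Lemma 5.3.** *There are sets $T_l\subset T$, $l\ge0$, with $|T_l|\le(2p)^{3\cdot2^l}$, such that every $x\in T$ has approximations $x_l\in T_l$ satisfying*
$$\sum_{l\ge0}\Big(2^{l/2}|x-x_l|_2+2^l|x-x_l|_{2k}^2\Big)\le C.$$

*Proof.* We construct nets for the two norms separately and then merge them.

**Step 1: the norm $|\cdot|_2$.** Let $g$ be a standard Gaussian vector. The majorizing measure theorem (Talagrand 2005, Theorem 2.1.1) gives sets $U_j\subset T$ with $|U_j|\le2^{2^j}$ and
$$\sup_{x\in T}\sum_{j\ge0}2^{j/2}d_2(x,U_j)\le\frac C{\sqrt n}\,\mathsf E\sup_{x\in T}\langle g,x\rangle\le C\sqrt{2\ln2p}.$$
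Let $2^{j_0}\le\log_2(2p)<2^{j_0+1}$, and put $T_l'=U_{l+j_0}$. Then $|T'_l|\le(2p)^{2^l}$ and $\sum_l2^{l/2}d_2(x,T_l')\le C$.

**Step 2: an entropy inequality.** For a probability vector $w$ on the $2p$ signed columns, let $x(w)\in T$ be its mean and $H(w)\in[0,\ln2p]$ its Shannon entropy. Suppose $x(w_1),\dots,x(w_N)$ are at mutual $|\cdot|_{2k}$ distances at least $\delta$, where $0<\delta\le1$. Let $\bar w$ be the average of the $w_a$. We claim that
$$\delta^2\ln N\le C\Big[H(\bar w)-\min_aH(w_a)+\delta^2\Big]. \tag{5.8}$$

Choose $a$ uniformly and draw $N'$ independent samples from $w_a$. By Hoeffding's inequality in each coordinate, their average $W$ satisfies $\mathsf E|W-x(w_a)|_{2k}\le C/\sqrt{N'}$. So some $N'\le C\delta^{-2}$ samples identify $a$ with probability at least $1/2$. By Fano's inequality, their mutual information with $a$ is at least $\frac12\ln N-\ln2$. It is also at most $N'$ times the information in one sample, which equals $H(\bar w)-N^{-1}\sum_aH(w_a)$. This proves (5.8).

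**Step 3: the norm $|\cdot|_{2k}$.** We run Talagrand's greedy partitioning scheme (Talagrand 2005, Section 1.3) with entropy as the functional. All distances in this step are in $|\cdot|_{2k}$. For $j\in\mathbb Z$ and $x\in T$, put
$$\delta_j=4^{-j},\qquad F_j(x)=\max\{H(w):|x(w)-x|_{2k}\le\delta_j\}.$$

The only cell of level $0$ is $T$, with center $0$. A cell of level $j-1$ is split as follows. At stage $i$, choose a point $y_i$ in the part not yet removed, with $F_{j+1}(y_i)$ within $\delta_j^2$ of the supremum over that part. Remove the points of that part within distance $\delta_j$ of $y_i$. They form the $i$th child, with center $y_i$. The process stops because $T$ is totally bounded.

Suppose $x$ lies in child number $i=i_j(x)$. For $a\le i$, let $w_a$ attain $F_{j+1}(y_a)$. Then $H(w_a)\ge F_{j+1}(x)-\delta_j^2$. The points $x(w_a)$ are at mutual distances at least $\delta_j/2$. They lie within $2\delta_{j-1}+\delta_{j+1}\le\delta_{j-2}$ of $x$, so $H(\bar w)\le F_{j-2}(x)$. By (5.8),
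$$\delta_j^2\ln i_j(x)\le C\big[F_{j-2}(x)-F_{j+1}(x)+\delta_j^2\big].$$
The sum of the right side over $j\ge1$ telescopes and is at most $C\ln2p$. Put $h_j(x)=2\sum_{1\le j'\le j}\ln(2i_{j'}(x))$. Changing the order of summation gives
$$\sum_{j\ge1}\delta_j^2h_j(x)\le C\ln2p.$$

The number $h_j(x)$ depends only on the level $j$ cell containing $x$. The sum of $e^{-h_j}$ over the cells of level $j$ is at most $\big(\sum_{i\ge1}(2i)^{-2}\big)^j\le2^{-j}$. So at most $2e^t$ cells, over all levels, have $h_j\le t$.

Let $T_l''$ consist of the centers of the cells with $h_j\le2^l\ln2p$. Then $|T_l''|\le(2p)^{2^{l+1}}$. If $j$ is the first level with $h_j(x)>2^l\ln2p$, then $d_{2k}(x,T_l'')\le\delta_{j-1}$. Hence
$$\sum_l2^ld_{2k}(x,T''_l)^2\le\sum_{j\ge1}\delta_{j-1}^2\,\frac{2h_j(x)}{\ln2p}\le C.$$

**Step 4: merging.** For each $(y',y'')\in T_l'\times T_l''$, choose a minimizer over $T$ of
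$$\Phi(z)=2^{l/2}|z-y'|_2+2^l|z-y''|_{2k}^2.$$
Let $T_l$ be the set of these minimizers. Given $x$, take $y'$ and $y''$ nearest to $x$ in the respective norms, and let $x_l$ be the corresponding minimizer. The $l$th term in the lemma is then at most $2\Phi(x)+2\Phi(x_l)\le4\Phi(x)$. Steps 1 and 3 complete the proof. ∎

### 5.5 Proofs for stretched exponential tails

*Proof of Theorem 4.2.* Replacing $\varphi$ by $r^{-k}\varphi(r\,\cdot)$, we may take $r=1$. Fix $x=x(w)\in T$. Take $x_l$ from Lemma 5.3, and put $x_{-1}=0$.

Let $P_z$ be the coordinatewise Taylor polynomial of $\varphi$ at $z$, of degree $k-1$. Since $P_0=0$ and $x_l\to x$,
$$\varphi(x)=\sum_{l\ge0}\big[P_{x_l}(x)-P_{x_{l-1}}(x)\big]=\sum_{l\ge0}\sum_{j=0}^{k-1}a_{lj}(x-x_l)^j,$$
where
$$a_{lj}=\frac{\varphi^{(j)}(x_l)-P^{(j)}_{x_{l-1}}(x_l)}{j!}.$$
The vector $a_{lj}$ depends only on $(x_{l-1},x_l)$. By Taylor's theorem, $|a_{lj}|\le|x_l-x_{l-1}|^{k-j}$ in each coordinate.

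We replace the powers of $x-x_l$ by unbiased estimates that take few values. At level $l$, let $W_1,\dots,W_{k-1}$ be independent, each an average of $2^l$ independent samples from $w$. Write $\mathsf E'$ for expectation over these samples, and put
$$Y_l=\sum_{j=0}^{k-1}a_{lj}\prod_{i=1}^j(W_i-x_l).$$
Then $\varphi(x)=\sum_l\mathsf E'Y_l$. Moreover, $Y_l$ takes values in a set $\mathcal Y_l$ that does not depend on $x$ and satisfies
$$\ln|\mathcal Y_l|\le\tau_l:=(k+5)2^l\ln2p.$$

Let $\Delta_l=|x-x_l|+|x-x_{l-1}|$, coordinatewise. Each coordinate of $W_i$ has variance at most $2^{-l}$. By independence, in each coordinate,
$$(\mathsf E'Y_l^2)^{1/2}\le\sum_{j<k}\Delta_l^{k-j}(2^{-l/2}+\Delta_l)^j\le C\big(2^{-l(k-1)/2}\Delta_l+\Delta_l^k\big).$$
Since $k\ge2$, Lemma 5.3 gives
$$\sum_l2^{lk/2}\,\mathsf E'|Y_l|_2\le C\sum_l\Big[2^{l/2}|\Delta_l|_2+\big(2^l|\Delta_l|_{2k}^2\big)^{k/2}\Big]\le C. \tag{5.9}$$

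Define
$$\Xi=\sup_{l\ge0}\ \max_{v\in\mathcal Y_l\setminus\{0\}}\frac{|\langle\epsilon,v\rangle|}{\tau_l^{k/2}\|v\|_2},$$
with an empty maximum read as $0$. By (4.1), Markov's inequality and a union bound, for $t\ge2$,
$$\Pr\{\Xi>e\sigma t\}\le\sum_lt^{-\tau_l}\le2t^{-2}.$$
So $\mathsf E\,\Xi\le C\sigma$. By (5.9), simultaneously for all $x\in T$,
$$|\langle\epsilon,\varphi(x)\rangle|\le\Xi\sum_l\tau_l^{k/2}\,\mathsf E'\|Y_l\|_2\le C\,\Xi\,\sqrt n\,(\ln2p)^{k/2}.$$
Taking expectations finishes the proof. ∎

*Proof of Theorem 4.1.* (a)⇒(b). Outside $[-r,r]$, replace $f$ by its Taylor polynomials of degree $k-1$ at $\pm r$. This leaves $Z(f,r)$ unchanged and makes $f^{(k-1)}$ globally Lipschitz, with some constant $L>0$. For $h=u-\beta$,
$$f(Xu)-f(X\beta)=\sum_{j=1}^{k-1}\frac{f^{(j)}(X\beta)}{j!}(Xh)^j+L\varphi(Xh),$$
where $\varphi$ satisfies the assumptions of Theorem 4.2 and $\|h\|_1\le2r$.

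The inner product of $\epsilon$ with the $j$th term has absolute value at most
$$\|h\|_1(2r)^{j-1}\max_{i_1,\dots,i_j}|\langle\epsilon,f^{(j)}(X\beta)V_{i_1}\cdots V_{i_j}\rangle|.$$
By (2.1) with $\tau=2\ln2p$, the maximum has expectation at most a constant times $\sigma\sqrt n(\ln2p)^{k/2}$.

For the last term, apply Theorem 4.2 on each shell $2^{-l}r<\|h\|_1\le2^{1-l}r$, $l\ge0$. The contribution to $\mathsf EZ$ is at most
$$LC_k\sigma(\ln2p)^{k/2}\sum_{l\ge0}\frac{(2^{1-l}r)^k}{2^{-l}r}.$$
The series converges because $k\ge2$.

(b)⇒(c). This follows from Markov's inequality.

(c)⇒(a). Fix $r$ and put $f_r=f(r\,\cdot)$. For $M\ge k$ and $|b|<1$ with $\Gamma\ne0$, apply Lemma 5.2 to $f_r$, with $m=k$, $\gamma=1/4$ and $p=n$. By claim 4, $\epsilon=\xi$ satisfies (4.1) with $\sigma=C_k(\ln p)^{-k/2}$. By claim 2, $rZ(f,r)\ge3|\Gamma|/8$ always.

Thus (c) bounds $|\Gamma(k,M,b)|$ uniformly in $M$ and $b$. In particular, the functions $(B_Mf_r)^{(k)}$ are uniformly bounded on $[-1/2,1/2]$. By (5.1), $B_Mf_r\to f_r$ uniformly, so the $k$th distributional derivative of $f$ is bounded on $(-r/2,r/2)$. Since $r$ is arbitrary, (a) follows. ∎
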